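# One Count and One Tail Bound: Towards Simpler Proofs of Certified Model-Claim Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

CertClaim, due to Lu et al. (2026), tests whether a coding-agent service runs the model it advertises. Its main theorem bounds the probability of accusing an honest provider, and a companion theorem gives a separation beyond which a substitute is detected. This note proves both at full strength with fewer tools. The first follows from a counting lemma once the true audit is generated as one of $B+1$ independent random splits. The second follows from the same lemma and the Azuma–Hoeffding inequality, which is the only result we quote. The argument also drops one of the two original conditions on the number $B$ of permutations, and it gives a detection radius for values of $B$ that the original theorem excludes.

## 1 Introduction

The provider of a coding agent may serve one model in several permitted configurations, so an audit has to tell a change of model from a change of configuration. Lu et al. (2026) do this by running a permutation test against every permitted configuration and accusing the provider only when all of them are refuted. They prove that this verifier is *valid* (their Theorem 1) and that it *detects* sufficiently separated substitutes (their Theorem 2).

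Their proofs use a change of variables in a permutation group and three concentration inequalities, those of Hoeffding, Serfling and Chernoff. Yet the verifier sees a permutation only through the set of units that it labels as the audit. This suggests a question: *how much of that machinery is needed if we work with these sets directly?*

One count and one tail bound suffice. Our contributions are three-fold:

1. We prove validity without group operations or conditioning on orbits.
2. We prove detection with the original constants, using one tail bound for the audit, the calibration data and the permuted statistic.
3. The same proof needs only $B+1\ge J'/\alpha$, where $J'$ is the verifier's multiplicity factor, at an explicit cost in the radius.

The verifier and the two original theorems belong to Lu et al. The individual devices we use are also known, and we credit them next.

## 2 Related Work

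### 2.1 Validity of Permutation Tests

**Random Permutations.** Hemerik and Goeman (2018) prove validity by a group translation, and again by conditioning on an orbit. Ramdas et al. (2023) treat arbitrary permutation distributions using a counting inequality of Harrison (2012), whose equal-weight case is the first half of our Lemma 1. Letting a random assignment decide which sample each observation belongs to goes back to Fisher's randomized experiments. Hemerik and Goeman (2021, Section 3.4) use it to avoid groups in a sampling model, as we do.

**Combined Tests.** Combining statistics on shared permutations is standard (Westfall and Young, 1993; Pesarin and Salmaso, 2010). Rejecting a union of null hypotheses only when each is rejected is the intersection–union principle (Berger, 1982).

### 2.2 Power of Permutation Tests

**Deterministic Thresholds.** Fromont et al. (2013) and Kim et al. (2022) bound power by replacing the random critical value with a fixed one. Domingo-Enrich et al. (2025) cover all $B\ge1/\alpha-1$ using an adjusted level of order $\alpha\beta^{1/\lfloor\alpha(B+1)\rfloor}$. The dependence on $B$ in our Theorem 2 has their form.

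**Sampling without Replacement.** The martingale in our Lemma 2 is due to Serfling (1974); see also Bardenet and Maillard (2015). Lee and Kim (2026) use it to bound general weighted sums. We need only a difference of two means, for which it reduces to one identity.

## 3 Revisiting the Existing Proofs

The only proofs of the two theorems that we know are those of Lu et al.

**Validity.** They introduce an extra random group element, translate the sampled permutations by its inverse, and use invariance to show that the permuted data sets are exchangeable. This step is needed because the identity permutation is fixed while the others are random.

**Detection.** They first bound the observed statistic by Hoeffding's inequality. They then bound the exact permutation $p$-value by rescaling Serfling's moment-generating-function estimate. Finally, they pass to the Monte Carlo $p$-value by a multiplicative Chernoff bound, which imposes two lower bounds on $B$. The verifier never computes the exact $p$-value, and our proof does not use it.

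## 4 Methodology

### 4.1 Preliminaries

**Problem Setting.** There is a set $\mathcal G$ of $m$ authorized configurations, called *cells*, and a finite set $\mathcal S$ of strata. In stratum $s$, the audit has $K\ge1$ units, and cell $g$ has $n_{g,s}\ge1$ calibration units with law $P_g^s$. For each $g$, the audit units and the calibration units of $g$ are mutually independent.

The service is *honest* if, for one unknown cell $g^\star$, its audit units have the laws $P^s_{g^\star}$. A *substitute* produces audit units with some laws $Q^s$.

**Evidence.** There are $J\ge1$ fixed real score functions $\phi_1,\dots,\phi_J$ of a unit, called *channels*. There are also $E\ge0$ probes, which return numbers $p_g^{(1)},\dots,p_g^{(E)}$ for every cell. Probe $e$ is *valid* if $\Pr(p_g^{(e)}\le u)\le u$ for all $u\in[0,1]$ whenever the service is honest in cell $g$. The probes may depend arbitrarily on each other and on everything else.

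### 4.2 The Verifier in Terms of Splits

**Definition 1 (Split).** Fix a cell $g$ and pool its calibration units with the audit, stratum by stratum. A *split* $A$ picks $K$ pooled units in every stratum. Its statistic in channel $j$ is

$$
D_{g,j}(A)=\Bigl|\sum_{s\in\mathcal S}\bigl(\text{mean of }\phi_j\text{ on the picked units of }s-\text{mean of }\phi_j\text{ on the other units of }s\bigr)\Bigr|.
$$

Let $A_0$ pick the true audit. Let $A_1,\dots,A_B$, with $B\ge1$, be independent uniform splits, independent of the units and shared by all channels. The splits of different cells may be dependent in any way. A uniform within-stratum permutation induces a uniform split, so this is the test of Lu et al.

For a real vector $x=(x_0,\dots,x_B)$, define its rank vector by

$$
\rho(x)_b=\frac{\#\{b':x_{b'}\le x_b\}}{B+1}.
$$

**Definition 2 (The CertClaim Verifier).** In cell $g$, form the following vectors, with minima and logarithms taken entrywise:

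$$
R_j=\rho\bigl((-D_{g,j}(A_b))_{b=0}^B\bigr),\qquad M=\min_jR_j,\qquad F=\min\Bigl\{\rho(M),\ \rho\Bigl(\sum_j\log R_j\Bigr)\Bigr\}.\tag{1}
$$

Put $p_g^{\rm in}=\rho(F)_0$ and

$$
p_g=\min\bigl\{1,\ (1+E)\min(p_g^{\rm in},p_g^{(1)},\dots,p_g^{(E)})\bigr\}.
$$

For $\alpha\in(0,1)$, the verifier $V_\alpha$ rejects the claim exactly when $p_g\le\alpha$ for every $g$.

## 5 Theoretical Analyses

We state the guarantees here and prove them in Appendix A.

### 5.1 Validity

**Theorem 1 (False-accusation Control; Theorem 1 of Lu et al.).** *For any score functions, any valid probes, any laws $P_g^s$ and any $K,B,n_{g,s}\ge1$, the verifier $V_\alpha$ rejects an honest service with probability at most $\alpha$, whichever cell it uses.*

The reason is that an honest audit is just one more random split, and few splits can have a small rank.

### 5.2 Detection Condition

Fix $\beta\in(0,1)$ and write

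$$
n=\min_{g,s}n_{g,s},\qquad J'=2(1+E)J,\qquad a=\alpha/J',\qquad k=\lfloor(B+1)a\rfloor .
$$

For a channel $j$ with values in an interval of length $c_j>0$, define its separation from cell $g$ and its radius by

$$
\Delta_j(g)=\Bigl|\sum_s\bigl(\mathbb E_{Q^s}\phi_j-\mathbb E_{P_g^s}\phi_j\bigr)\Bigr|,
$$

$$
r_j(\ell)=c_j\sqrt{|\mathcal S|}\left[\sqrt{\tfrac12\bigl(\tfrac1K+\tfrac1n\bigr)\bigl(1+\tfrac1n\bigr)\ell}+\sqrt{\tfrac1{2K}\log\tfrac{8J}\beta}+\sqrt{\tfrac1{2n}\log\tfrac{8m}\beta}\right].
$$

**Theorem 2 (Detection).** *Suppose that $k\ge1$ and*

$$
\ell\ \ge\ \log\frac{2\mathrm e}{a}+\frac1k\log\frac{2m}{\beta}.\tag{2}
$$

*If every cell $g$ has a channel $j$ with $\Delta_j(g)\ge r_j(\ell)$, then $V_\alpha$ rejects the substitute with probability at least $1-\beta$.*

**Corollary 1 (Theorem 2 of Lu et al.).** *If $B\ge\frac{3J'}{\alpha}\log\frac{4m}\beta$ and every cell $g$ has a channel $j$ with $\Delta_j(g)\ge r_j\bigl(\log\frac{8J'}\alpha\bigr)$, then $V_\alpha$ rejects the substitute with probability at least $1-\beta$.*

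The radius in Corollary 1 is exactly the original one, and the further original hypothesis $B\ge8J'/\alpha$ is not needed. Theorem 2 shows that using fewer permutations costs only the last term of (2), as long as $B+1\ge J'/\alpha$.

## 6 Conclusion

Written in terms of splits, both guarantees of CertClaim rest on one counting lemma. Symmetry turns the count into validity. One tail bound and a union bound turn it into detection, with the original constants and a wider range of $B$.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

**Lemma 1 (Counting).** *For every vector $x$ and every $u\ge0$, at most a fraction $u$ of the indices $b$ satisfy $\rho(x)_b\le u$. Consequently, if $y$ is the entrywise minimum of $h$ rank vectors, then $\rho(y)\le hy$ entrywise.*

*Proof.* If there are such indices, take one, $b$, with the largest $x_b$. All of them are counted in $\rho(x)_b$, which is at most $u$. Applying this to each of the $h$ rank vectors shows that at most a fraction $hu$ of the entries of $y$ are at most $u$. Take $u=y_b$ for each $b$. ∎

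Theorem 1 needs nothing else. For Theorem 2 we quote the following textbook inequality.

**Azuma–Hoeffding Inequality** (Hoeffding, 1963; Azuma, 1967). Let $\xi_i\in[0,1]$ be finitely many random variables adapted to a filtration $(\mathcal F_i)$. Let $w_i$ be constants with $\sum_iw_i^2\le v$, where $v>0$. Then, for every $\lambda>0$,

$$
\Pr\Bigl(\Bigl|\sum_iw_i\bigl(\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-1}]\bigr)\Bigr|\ge\sqrt{v\lambda/2}\Bigr)\le2\mathrm e^{-\lambda}.\tag{3}
$$

**Lemma 2 (A Random Split).** *Fix the pooled units of cell $g$, and let $\phi_j$ take values in $[0,1]$. Put $v=|\mathcal S|(\frac1K+\frac1n)(1+\frac1n)$. For every $\ell>0$, a uniform split $A$ satisfies*

$$
\Pr\bigl(D_{g,j}(A)\ge\sqrt{v\ell/2}\bigr)\le2\mathrm e^{-\ell}.
$$

*Proof.* Consider one stratum, with $\nu=n_{g,s}$ and $N=K+\nu$. Remove the $K$ picked scores from the pool one at a time, uniformly at random. Let $Y_i$ be the mean of the pool when $i$ scores remain, and let $\xi_i$ be the score whose removal leaves $i$.

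Given the earlier removals, $\xi_i$ has mean $Y_{i+1}$. Also $Y_{i+1}-Y_i=(\xi_i-Y_{i+1})/i$. The picked mean minus the remaining mean is therefore

$$
\frac{NY_N-\nu Y_\nu}{K}-Y_\nu=\frac NK(Y_N-Y_\nu)=\sum_{i=\nu}^{N-1}\frac{N}{Ki}\,(\xi_i-Y_{i+1}).
$$

Since $\frac1{i^2}=(1+\frac1i)(\frac1i-\frac1{i+1})$, the squared weights sum to at most

$$
\frac{N^2}{K^2}\Bigl(1+\frac1\nu\Bigr)\Bigl(\frac1\nu-\frac1N\Bigr)=\Bigl(1+\frac1\nu\Bigr)\Bigl(\frac1K+\frac1\nu\Bigr)\le\frac v{|\mathcal S|}.
$$

Treat the strata one after another and apply (3) to all removals, in the order in which they occur. ∎

### A.2 Proof of Theorem 1

Generate the experiment of the true cell $g^\star$ in the following order.

1. In every stratum $s$, independently draw a list of $K+n_{g^\star,s}$ i.i.d. units from $P^s_{g^\star}$.
2. Independently of the units, draw i.i.d. uniform splits $A_0,\dots,A_B$ of the list positions.
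3. Call the units picked by $A_0$ the audit, and the others the calibration data.

Given any value of $A_0$, the audit and calibration units are independent with the required laws, and $A_1,\dots,A_B$ are i.i.d. uniform splits independent of them. Hence $p^{\rm in}_{g^\star}$ has the same law as in an honest audit.

Interchanging $A_0$ and $A_b$ preserves the joint law of the lists and splits. It also interchanges entries $0$ and $b$ of every vector in (1). So all entries of $\rho(F)$ have the same law, and Lemma 1 gives

$$
\Pr(p^{\rm in}_{g^\star}\le u)=\mathbb E\,\frac{\#\{b:\rho(F)_b\le u\}}{B+1}\le u .
$$

Rejection requires one of the $1+E$ numbers $p^{\rm in}_{g^\star},p^{(1)}_{g^\star},\dots,p^{(E)}_{g^\star}$ to be at most $\alpha/(1+E)$. Each of these events has probability at most $\alpha/(1+E)$, so their union has probability at most $\alpha$. ∎

### A.3 Proof of Theorem 2 and its Corollary

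*Proof of Theorem 2.* For every cell $g$, fix a channel $j(g)$ as in the hypothesis. Shift and rescale these channels to $[0,1]$, which changes no rank. Their radius becomes $t+x+y$, where $v$ is as in Lemma 2 and

$$
t=\sqrt{\tfrac{v\ell}2},\qquad x=\sqrt{\tfrac{|\mathcal S|}{2K}\log\tfrac{8J}\beta},\qquad y=\sqrt{\tfrac{|\mathcal S|}{2n}\log\tfrac{8m}\beta}.
$$

We exclude three events.

**(a)** *In some chosen channel, the sum over strata of the audit means deviates from its expectation by at least $x$.* There are at most $J$ chosen channels. In each, the scores are independent and their squared weights sum to $|\mathcal S|/K$. By (3), this event has probability at most $J\cdot\beta/(4J)=\beta/4$.

**(b)** *For some $g$, the sum over strata of its calibration means in channel $j(g)$ deviates from its expectation by at least $y$.* The squared weights sum to at most $|\mathcal S|/n$. By (3), this event has probability at most $m\cdot\beta/(4m)=\beta/4$.

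**(c)** *For some $g$, at least $k$ of the splits $A_1,\dots,A_B$ have $D_{g,j(g)}\ge t$.* Given the units, the splits of one cell are independent. By Lemma 2 and a union bound over cells and $k$-subsets of the draws, this event has probability at most

$$
m\binom Bk(2\mathrm e^{-\ell})^k\le m\Bigl(\frac{\mathrm e}{a}\cdot2\mathrm e^{-\ell}\Bigr)^k\le\frac\beta2 .
$$

The first inequality uses $B<(k+1)/a$ and $(k+1)^k/k!=\prod_{i=1}^k(1+1/i)^i\le\mathrm e^k$. The second is (2).

With probability at least $1-\beta$, none of these events occurs. Then, for every cell $g$ and $j=j(g)$, the triangle inequality gives

$$
D_{g,j}(A_0)\ge\Delta_j(g)-x-y\ge t.
$$

At most $k-1$ of the other splits reach $t$, so $(R_j)_0\le k/(B+1)\le a$. Two applications of Lemma 1 now give

$$
p_g^{\rm in}=\rho(F)_0\le2F_0\le2\rho(M)_0\le2JM_0\le2Ja=\frac\alpha{1+E}.
$$

Thus $p_g\le\alpha$ in every cell, and $V_\alpha$ rejects. ∎

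*Proof of Corollary 1.* We have $k>Ba-1\ge3\log(4m/\beta)-1>3\log(2m/\beta)>0$. Hence $k\ge1$, and the right side of (2) is less than $\log(2\mathrm e^{4/3}/a)$. Since $\mathrm e^{4/3}<4$, the choice $\ell=\log(8/a)=\log(8J'/\alpha)$ satisfies (2). ∎

## Appendix B: Discussions on the Closest Prior Work

We keep the outline of Lu et al. Validity is reduced to the true cell, and detection is reduced to one channel per cell. The estimates (a) and (b) are theirs, as is the counting argument for $p_g^{\rm in}\le2JM_0$. The remaining steps compare as follows.

| Step | Lu et al. (2026) | This note |
|---|---|---|
| Symmetry | Extra group element, translation and invariance | The $B+1$ splits are i.i.d. |
| Ranks | Exchangeable-rank fact for validity, a count for detection | One count for both |
| Permuted statistic | Serfling's bound, quoted and rescaled | Proved directly from the bound used for (a) and (b) |
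| Finite $B$ | Exact $p$-value, binomial law and a tuned Chernoff bound | Union bound over $k$-subsets |
| Quoted inequalities | Hoeffding, Serfling, Chernoff | Azuma–Hoeffding |
| Condition on $B$ | $Ba\ge\max\{8,3\log(4m/\beta)\}$ | $Ba\ge3\log(4m/\beta)$ for the same radius, and $(B+1)a\ge1$ in general |

## Appendix C: Potential Limitations

Firstly, the simplification comes from removing steps and tools, and it introduces no new probabilistic principle. Lemma 2 proves the needed case of Serfling's inequality by Serfling's own idea. For Theorem 1, the general validity arguments of Section 2.1 are already short, so the gain over them is modest.

Secondly, Theorem 2 admits the values $B=1{,}999$ and $\alpha=0.05$ used by Lu et al. whenever $J'\le100$, but it does not certify their empirical detection rates. With their default $K=1$ and three strata, both the original radius and ours exceed the largest possible separation $3c_j$.
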